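\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Shapley-Folkman under random demand: a duality gap bound for two-stage nonconvex separable problems at every noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonconvex separable problems with $n$ blocks and $m$ coupling constraints in which part of every block must be fixed before the right-hand side is known. Each constraint then appears once per scenario, so the Shapley-Folkman theorem says nothing for a continuous distribution. We prove that its main consequence survives. The duality gap is $O(\kappa m^2)$ times a quantity on the scale of a single block, where $\kappa$ depends only on the shape of the distribution and equals one for an isotropic Gaussian. The bound involves neither the number of blocks, nor a number of scenarios, nor the magnitude of the noise, and it needs no smoothness or nondegeneracy of the blocks. It is attained by a randomized Carath\'eodory procedure which trims a relaxed solution using only a point forecast. We also show that nearly linear dependence on $\kappa$ is necessary for large $m$, and that the result fails if the constraint matrices are random or if part of the right-hand side is revealed after the second stage.
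\end{abstract}

\section{Introduction}

This paper is about two-stage problems of the form
\begin{align}
\tag{P}\label{eq:P}
\begin{split}
\mbox{minimize} &\quad \E\, q_u(b)\\
\mbox{subject to} &\quad u_i\in U_i,\quad i=1,\dots,n,
\end{split}
\end{align}
where $b\in\R^m$ is a random \emph{demand}, the \emph{commitments} $u_i$ are chosen before $b$ is observed, and
\[
q_u(b)=\min\Big\{\sum_{i=1}^n f_i(x_i)+\phi\Big(\sum_{i=1}^nA_ix_i-b\Big)\ \Big|\ x_i\in X_i(u_i),\ i=1,\dots,n\Big\}
\]
is the cost of the best reaction to $b$. The function $\phi$ prices violations of the coupling constraints.

\begin{assumption}
Each $U_i$ is a nonempty set. The sets $X_i(u)$, $u\in U_i$, are nonempty compact subsets of a compact set $X_i\subset\R^{d_i}$, on which $f_i$ is bounded and lower semicontinuous. We have $\phi(v)=\max_{\lambda\in\Lambda}\lambda^\top v$ for a compact convex set $\Lambda\subset\R^m$ with nonempty interior, and $\E\norm b<\infty$.
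\end{assumption}

For instance, $\Lambda=[0,\pi]^m$ charges $\pi$ per unit of violation of $\sum_iA_ix_i\le b$. Constraints that must hold almost surely are treated in Section~\ref{sec:hard}. Norms are Euclidean unless indicated otherwise. We write $L$ for the diameter of $\Lambda$, and $D>0$ for a common bound on the diameters of the sets $A_iX_i$. The optimal value of \eqref{eq:P} is $p^*$, and that of its Lagrangian dual is $v^*$.

\subsection{Motivation}
In unit commitment, $u_i$ is the on/off schedule of plant $i$ over $m$ periods, and $x_i$ also lists its output levels. A classical argument for Lagrangian relaxation is that its duality gap does not grow with the number of plants~\cite{BLSP}. That argument takes the demand as known. In practice the schedules are fixed a day ahead and only the output levels react to the actual load, which leads to \eqref{eq:P}. Lagrangian relaxation has long been used for stochastic unit commitment as well, with one price per period and scenario~\cite{TBL}. We ask whether the classical justification still applies.

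\subsection{Background}
For deterministic $b$, the Shapley-Folkman theorem~\cite{Starr} bounds the gap independently of $n$~\cite{AE}. In the present notation the bound is $O(\sqrt m\,LD)$. Dubois-Taine and d'Aspremont~\cite{DTA} showed how to construct solutions meeting such bounds, by trimming the output of a Frank-Wolfe method with a Carath\'eodory algorithm.

For random $b$ we know of three general estimates. If $b$ takes $S$ values, Shapley-Folkman in dimension $Sm+1$ gives $O(\sqrt{Sm}\,LD)$. Rounding the blocks independently gives $O(\sqrt n\,LD)$. Replacing $b$ by a forecast $\bar b$ gives $O(\sqrt m\,LD+L\,\E\norm{b-\bar b})$. Suppose that $b$ is Gaussian with standard deviation of order $\sqrt n$, as is natural when the number of independent consumers is proportional to the number of plants. Then none of the three improves on $\sqrt n$.

\subsection{Roadmap of the paper and contributions}
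Fix a point forecast $\bar b\in\R^m$. If $b$ has a density $\rho$, define its \emph{shape constant}
\begin{equation}\label{eq:kappa}
\kappa=\inf\Big\{\frac1m\int\norm{c-\bar b}\,\norm{\nabla g(c)}\,dc\ \Big|\ g\in W^{1,1}(\R^m),\ g\ge\rho\Big\}.
\end{equation}
This number does not change when $b-\bar b$ is multiplied by a positive scalar. For $b\sim N(\bar b,\Sigma)$, Cauchy-Schwarz gives $\kappa\le\sqrt{\tr\Sigma\,\tr\Sigma^{-1}}/m$, which is at most the square root of the condition number of $\Sigma$. Since $g$ only has to dominate $\rho$, no smoothness is required: $\kappa$ is finite for every density bounded by a multiple of $(1+\norm c)^{-m-1}$.

Our main result, Theorem~\ref{thm:main}, is that
\begin{equation}\label{eq:main}
p^*-v^*\le C\,\kappa\,m^2LD
\end{equation}
for a universal constant $C$. In the Gaussian example above, this replaces $\sqrt n$ by a constant. We have not optimized $C$, which is large, and we do not know the best power of $m$.

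Section~\ref{sec:prelim} introduces the convex relaxation and a randomized Carath\'eodory algorithm. Section~\ref{sec:main} proves \eqref{eq:main}. We trim a relaxed solution so that its aggregate output is preserved at the single demand $\bar b$. At other demands trimming creates a random error, and the proof rests on a cancellation between the size of this error and its cost. Suppose the noise has scale $\sigma$, and consider a direction in which the optimal prices vary by $\epsilon$. The average curvature of the relaxed cost in that direction is at most of order $\epsilon/\sigma$. On the other hand, all blocks respond optimally to the same prices, and this limits their total movement in that direction to order $L\sigma/\epsilon$, however many blocks there are. The error thus has variance of order $DL\sigma/\epsilon$, and variance times curvature is of order $LD$. Lemma~\ref{lem:metric} makes this precise in all directions at once.

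Section~\ref{sec:ext} extends the bound to discrete demands, to finitely many contingencies and to hard constraints. Section~\ref{sec:lower} shows that the exponent of $\kappa$ cannot be lowered below $(m-5)/(m+3)$, even for Gaussian demand. It also shows that the gap can grow polynomially in $n$, with $\kappa=1$, if the matrices $A_i$ are random or if one coordinate of $b$ is revealed after the second stage.

\subsection{Related work}
The deterministic bounds have been refined and made constructive in~\cite{UB,Vuj,KCA,DTA}, and more recently in~\cite{DTP,DX}. These works concern finitely many coupling constraints. Dentcheva and R\"omisch~\cite{DR} compare the duality gaps of different decompositions of a stochastic program.

For weakly coupled dynamic programs, Lagrangian relaxations have a total gap of order $\sqrt n$, also in the presence of a shared signal~\cite{BZ}. The gap is bounded under nondegeneracy conditions~\cite{ZF}, and can be of order $\sqrt n$ without them~\cite{YWY}. Bonnans et al.~\cite{Bon} bound the gap of aggregative problems by multiplying the variance of a randomized solution by the curvature of a smooth coupling cost. We use the same principle. Here, however, the coupling is nonsmooth, and a variance of order $n$ against a curvature of order $1/\sigma$ would only give $n/\sigma$.

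Error bounds in terms of the variation of a density are familiar from convex approximations of integer recourse~\cite{RSVK}. Those bounds address second-stage integrality and improve as the noise grows, while the difficulty here lies in the first stage. Dey, Molinaro and Xu~\cite{DMX} analyze two-stage packing programs with randomly generated data, whereas our blocks are arbitrary.

The rounding procedure of Section~\ref{sec:carath} is not new. It is a form of the sub-isotropic rounding of Bansal~\cite{Ban}, which builds on~\cite{BG}. We include a short proof of the moment bound that we need.

\section{Preliminaries}\label{sec:prelim}
For a random vector $Z$ we write $[Z]_p=(\E\norm Z^p)^{1/p}$. Let $\kappa_g$ denote the quantity minimized in \eqref{eq:kappa}. When it is finite, integration by parts gives $m\int g=-\int(c-\bar b)^\top\nabla g$, so that
\begin{equation}\label{eq:mass}
1\le\int g\le\kappa_g .
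\end{equation}

\subsection{Dual and convex relaxation}
An \emph{atom} of block $i$ is a pair $a=(i,u)$ with $u\in U_i$. Let $V_a=\{(f_i(x),A_ix)\mid x\in X_i(u)\}$ and
\[
F_a(y)=\min\{t\mid (t,y)\in\conv V_a\},\qquad
\psi_a(\lambda)=\min_{x\in X_i(u)}\big\{f_i(x)+\lambda^\top A_ix\big\}.
\]
By compactness and Carath\'eodory's theorem, $F_a$ is convex and lower semicontinuous, with a compact domain contained in $\conv(A_iX_i)$. Moreover $\psi_a(\lambda)=\min_y\{F_a(y)+\lambda^\top y\}$. The dual problem, whose value is $v^*$, is
\begin{equation}\tag{D}\label{eq:D}
\mbox{maximize}\quad\sum_{i=1}^n\inf_{u\in U_i}\E\,\psi_{(i,u)}(\lambda(b))-\E\,\lambda(b)^\top b
\quad\mbox{over Borel maps }\lambda:\R^m\to\Lambda .
\end{equation}

A \emph{mixed commitment} is a finitely supported family of weights $\mu_a\ge0$ summing to one within each block. A block is \emph{fractional} if at least two of its atoms have positive weight. Sums over $a$ always run over the support of $\mu$. Put $\Psi_\mu(\lambda,c)=\sum_a\mu_a\psi_a(\lambda)-\lambda^\top c$. By the minimax theorem, the relaxed cost at a demand $c$ is
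\begin{equation}\label{eq:Q}
Q_\mu(c):=\min_{(y_a)}\Big\{\sum_a\mu_aF_a(y_a)+\phi\Big(\sum_a\mu_ay_a-c\Big)\Big\}=\max_{\lambda\in\Lambda}\Psi_\mu(\lambda,c).
\end{equation}
It is convex and Lipschitz in $c$. The least-norm solutions of both problems in \eqref{eq:Q} are Borel functions of $c$, since they are pointwise limits of the continuous solutions of quadratically regularized problems. We identify a commitment $u$ with the corresponding $0/1$ weights, and note that $Q_u\le q_u$. The convex relaxation of \eqref{eq:P} is
\begin{equation}\tag{CoP}\label{eq:CoP}
\mbox{minimize}\quad\E\,Q_\mu(b)\quad\mbox{over mixed commitments }\mu .
\end{equation}

\begin{prop}\label{prop:dual}
The value of \eqref{eq:CoP} is $v^*$. In particular $v^*\le p^*$.
\end{prop}
\begin{proof}
The maps $\lambda(\cdot)$ form a weakly compact convex subset of the space of square integrable functions of $b$. On this set $\E\,\Psi_\mu(\lambda(b),b)$ is concave and norm continuous, hence weakly upper semicontinuous. It is affine in $\mu$. The minimax theorem~\cite{Fan} therefore allows us to exchange $\inf_\mu$ and $\max_{\lambda(\cdot)}$. One order gives \eqref{eq:CoP} and the other gives \eqref{eq:D}.
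\end{proof}

\subsection{Randomized Carath\'eodory}\label{sec:carath}
Given vectors $\bar y_a\in\R^p$, Carath\'eodory's argument moves the weights along linear dependencies until few blocks are fractional. Algorithm~\ref{alg} makes these moves with random signs, which also controls the sums that it does not preserve. If $\mathcal F$ is the set of atoms with weight in $(0,1)$, the admissible moves form the space
\[
\mathcal H=\Big\{\delta\in\R^{\mathcal F}\ \Big|\ \sum_a\delta_a\bar y_a=0\mbox{ and $\delta$ sums to zero within each block}\Big\}.
\]

\begin{algorithm}
\caption{Randomized Carath\'eodory}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: mixed commitment $\mu$, vectors $\bar y_a\in\R^p$, parameter $\beta\ge4$. Set $\nu\leftarrow\mu$.
\WHILE{$\mathcal F=\{a\mid 0<\nu_a<1\}$ has at least $4p$ elements}
\STATE Choose a matrix $\Gamma\ne0$ with at most $|\mathcal F|$ columns, all in $\mathcal H$, such that $\Gamma\Gamma^\top\preceq\beta\diag(\Gamma\Gamma^\top)$.
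\STATE Rescale $\Gamma$ so that $\max_{a\in\mathcal F}\norm{\Gamma_{a,:}}_1/\nu_a=1$.
\STATE Draw a vector $\varepsilon$ of independent uniform signs and set $\nu\leftarrow\nu+\Gamma\varepsilon$.
\ENDWHILE
\RETURN $\nu$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:direction}
A matrix $\Gamma$ as on line 3 always exists. If $\beta\ge2p+2$, it can be taken to be a single column.
\end{lem}
\begin{proof}
There are at most $|\mathcal F|/2$ fractional blocks, so $\dim\mathcal H\ge|\mathcal F|/2-p\ge|\mathcal F|/4$. Let $Y\succ0$. The matrix $\diag(Y)^{-1/2}Y\diag(Y)^{-1/2}$ has trace $|\mathcal F|$, so fewer than $|\mathcal F|/4$ of its eigenvalues exceed $4$. Hence some unit vector $\delta\in\mathcal H$ satisfies $\delta^\top(4\diag(Y)-Y)\delta\ge0$. By compactness this remains true for $Y\succeq0$. Apply the minimax theorem to
\[
\langle\Sigma,4\diag(Y)-Y\rangle=\langle4\diag(\Sigma)-\Sigma,Y\rangle,
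\]
where $\Sigma,Y\succeq0$ have unit trace and the range of $\Sigma$ lies in $\mathcal H$. It yields such a $\Sigma$ with $\Sigma\preceq4\diag(\Sigma)$, and we take $\Gamma=\Sigma^{1/2}$.

For the second claim, the differences of two coordinate vectors from the same block span a space of dimension at least $|\mathcal F|/2\ge p+1$. Any $p+1$ independent ones have a nonzero combination $\delta\in\mathcal H$. It has at most $2p+2$ nonzero entries, so $\delta\delta^\top\preceq(2p+2)\diag(\delta\delta^\top)$ by Cauchy-Schwarz.
\end{proof}

\begin{thm}\label{thm:carath}
Algorithm~\ref{alg} stops almost surely. Its output is a mixed commitment with fewer than $2p$ fractional blocks, supported within the support of $\mu$, with $\E\,\nu=\mu$ and $\sum_a(\nu_a-\mu_a)\bar y_a=0$. For all deterministic vectors $v_a$ of norm at most $B$ in a Euclidean space,
\begin{equation}\label{eq:moment}
\Big[\sum_a(\nu_a-\mu_a)v_a\Big]_4^2\le13\beta\Big(\sum_a\mu_a\norm{v_a}^2+\beta B^2\Big).
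\end{equation}
\end{thm}
\begin{proof}
Line 4 keeps the weights nonnegative, and moves in $\mathcal H$ preserve the stated sums. If $\mu$ has $N$ atoms, each step sets a weight to zero, permanently, with probability at least $2^{-N}$. The number of steps therefore has finite moments of all orders. The iterates $\nu^t$, kept constant after termination, form a bounded martingale, so $\E\,\nu=\mu$.

Write $\E_t$ for expectation given the first $t$ steps. Let $Z_t=\sum_a(\nu^t_a-\mu_a)v_a$, with final value $Z$, and set
\[
\zeta_t=\E_t\norm{Z_{t+1}-Z_t}^2,\qquad T=\sum_t\zeta_t,\qquad J=\sum_a\nu_a\norm{v_a}^2 .
\]
Line 3 gives $\zeta_t\le\beta\sum_a\norm{v_a}^2\,\E_t(\nu_a^{t+1}-\nu_a^t)^2$. Martingale increments are orthogonal and $\nu_a^2\le\nu_a$, so
\begin{equation}\label{eq:tail}
\E_t\sum_{t'\ge t}\zeta_{t'}\le\beta\,\E_tJ .
\end{equation}
For $t=0$ this says $\E\norm Z^2\le\beta\sum_a\mu_a\norm{v_a}^2$. Applied to the scalars $\norm{v_a}^2$ in place of $v_a$, the last bound shows that $J$ has variance at most $\beta B^2\,\E J$. Thus $[J]_2\le\E J+\beta B^2$. Next, $T^2\le2\sum_t\zeta_t\sum_{t'\ge t}\zeta_{t'}$ and \eqref{eq:tail} give $\E T^2\le2\beta\,\E(TJ)$, whence $[T]_2\le2\beta[J]_2$.

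Given the past, $Z_{t+1}-Z_t$ is a sum of fixed vectors with independent signs. It is symmetric and has fourth moment at most $3\zeta_t^2$, so
\[
\E_t\norm{Z_{t+1}}^4\le\norm{Z_t}^4+6\norm{Z_t}^2\zeta_t+3\zeta_t^2 .
\]
Summing over $t$ and using $\norm{Z_t}^2\le\E_t\norm Z^2$, we get $[Z]_4^4\le6[Z]_4^2[T]_2+3[T]_2^2$. Therefore $[Z]_4^2\le6.5\,[T]_2\le13\beta[J]_2$, which proves \eqref{eq:moment}.
\end{proof}

\subsection{The Shapley-Folkman theorem}
We use the theorem in the following form~\cite{Starr}: a point of $\sum_i\conv V_i$, with $V_i\subset\R^p$, is a sum of points of the sets $\conv V_i$, all but at most $p$ of which lie in $V_i$. It disposes of the last few fractional blocks and of the nonconvexity of the second stage.

\begin{lem}\label{lem:SF}
Let $\nu$ have at most $p$ fractional blocks, and draw the $u_i$ independently according to $\nu$. Then for every $c\in\R^m$,
\[
\E\,q_u(c)\le Q_\nu(c)+\big(\sqrt p+\sqrt{m+1}\big)LD .
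\]
\end{lem}
\begin{proof}
For any fixed $\lambda\in\Lambda$ we have $\phi(v+e)\le\phi(v)+\lambda^\top e+L\norm e$. A centered random error $e$ thus raises $\phi$ by at most $L[e]_2$ on average. Let $(y_a)$ attain $Q_\nu(c)$, and use the same points in $Q_u(c)$. The expected cost of the blocks is unchanged, and the aggregate error is centered with $[e]_2\le\sqrt p\,D$. Hence $\E\,Q_u(c)\le Q_\nu(c)+\sqrt p\,LD$.

Now fix $u$ and let $(y_a)$ attain $Q_u(c)$. Apply Shapley-Folkman to $\sum_a(F_a(y_a),y_a)\in\sum_a\conv V_a\subset\R^{m+1}$, and sample each exceptional term independently from its convex combination. The same computation gives $q_u(c)\le Q_u(c)+\sqrt{m+1}\,LD$.
\end{proof}

\section{Solving two-stage nonconvex separable problems}\label{sec:main}
Throughout this section $\mu$ is a fixed mixed commitment, and we abbreviate $Q=Q_\mu$ and $\Psi=\Psi_\mu$. Until Section~\ref{sec:final}, the letters $b$ and $c$ denote deterministic points of $\R^m$.

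\subsection{Primal points and prices}
Let $(y_a(c))$ and $\lambda(c)$ be the least-norm solutions in \eqref{eq:Q}. Put $\bar y_a=y_a(\bar b)$, $\bar\lambda=\lambda(\bar b)$ and $y_0(c)=\sum_a\mu_ay_a(c)-c$. Note that $-\lambda(c)\in\partial Q(c)$. For $\lambda\in\Lambda$, define the \emph{regrets}
\[
R_a(c,\lambda)=F_a(y_a(c))+\lambda^\top y_a(c)-\psi_a(\lambda),\qquad
R_0(c,\lambda)=\phi(y_0(c))-\lambda^\top y_0(c).
\]

\begin{lem}\label{lem:regret}
All regrets are nonnegative, $R_a(c,\lambda)\le LD$ for every atom $a$ of $\mu$, and
\begin{equation}\label{eq:regret}
R_0(c,\lambda)+\sum_a\mu_aR_a(c,\lambda)=Q(c)-\Psi(\lambda,c).
\end{equation}
\end{lem}
\begin{proof}
Nonnegativity and \eqref{eq:regret} follow from the definitions. They imply $R_a(c,\lambda(c))=0$, that is, $y_a(c)$ minimizes $F_a(y)+\lambda(c)^\top y$. If $y'$ attains $\psi_a(\lambda)$, it follows that $R_a(c,\lambda)\le(\lambda-\lambda(c))^\top(y_a(c)-y')\le LD$.
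\end{proof}

The next lemma is where $n$ disappears. A single matrix controls both the variation of the prices and the total squared movement of the blocks.

\begin{lem}\label{lem:metric}
For every $s>0$ there is a symmetric matrix $0\prec M\preceq LI$ with the following property. If $c=b+M^{-1/2}x$ with $\norm{b-\bar b}\le s$ and $\norm x\le s\sqrt L/2$, then
\begin{align}
\norm{M^{-1}(\lambda(c)-\bar\lambda)}&\le2,\label{eq:price}\\
\sum_a\mu_a\norm{M^{1/2}(y_a(c)-\bar y_a)}^2&\le16\,mLDs .\label{eq:move}
\end{align}
\end{lem}
\begin{proof}
The function $G(\lambda)=Q(\bar b)-\Psi(\lambda,\bar b)$ is convex, continuous and nonnegative on $\Lambda$, and vanishes at $\bar\lambda$. It satisfies
\begin{equation}\label{eq:G}
\Psi(\lambda,c)=Q(\bar b)-G(\lambda)-\lambda^\top(c-\bar b).
\end{equation}
Define
\[
P=\{\lambda\in\Lambda\mid G(\lambda)\le3Ls\},\qquad W=P-P,\qquad K=\Big\{c\ \Big|\ \max_{\theta\in W}\theta^\top(c-\bar b)\le2Ls\Big\}.
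\]
The set $P$ contains a neighborhood of $\bar\lambda$ in $\Lambda$. So $W$ is a symmetric convex body, and it lies in the ball of radius $L$.

\emph{Step 1: if $c\in K$ then $\lambda(c)\in P$.} By \eqref{eq:G} and the optimality of $\lambda(c)$, the inequality $G(\lambda)\le(\bar\lambda-\lambda)^\top(c-\bar b)$ holds at $\lambda=\lambda(c)$. It also holds at $\bar\lambda$, and hence on the segment between them. If $G(\lambda(c))>3Ls$, some point of this segment has $G=3Ls$. That point is in $P$, and the inequality gives $3Ls\le2Ls$, a contradiction.

\emph{Step 2: total movement.} Let $c\in K$ and $\lambda\in P$. By \eqref{eq:regret}, \eqref{eq:G} and Step 1,
\[
\sum_a\mu_aR_a(c,\lambda)\le G(\lambda)-G(\lambda(c))+(\lambda-\lambda(c))^\top(c-\bar b)\le5Ls,
\]
and for $c=\bar b$ the bound is $3Ls$. For $\lambda,\lambda'\in P$ we have the identity
\[
(\lambda-\lambda')^\top(y_a(c)-\bar y_a)=R_a(c,\lambda)-R_a(c,\lambda')-R_a(\bar b,\lambda)+R_a(\bar b,\lambda').
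\]
Since regrets are nonnegative, we may take absolute values atom by atom and obtain
\begin{equation}\label{eq:l1}
\sum_a\mu_a\big|\theta^\top(y_a(c)-\bar y_a)\big|\le16Ls\qquad\mbox{for all }\theta\in W,\ c\in K .
\end{equation}

\emph{Step 3: the matrix.} Write the ellipsoid of least volume containing $W$ as $\{M_0v\mid\norm v\le1\}$, with $M_0\succ0$ symmetric. By John's theorem~\cite{John}, there are unit vectors $v_k$ with $M_0v_k\in W$ and weights $\alpha_k>0$ such that $\sum_k\alpha_kv_kv_k^\top=I$. In particular $\sum_k\alpha_k=m$. For $\norm y\le D$,
\[
y^\top M_0y=\sum_k\alpha_k(y^\top M_0v_k)(v_k^\top y)\le D\sum_k\alpha_k\big|(M_0v_k)^\top y\big| .
\]
With \eqref{eq:l1}, this proves \eqref{eq:move} on $K$ for the matrix $M_0$. Set $M=(M_0^{-1}+I/L)^{-1}$. Then $M\preceq M_0$, $M\preceq LI$, and $\norm{M^{-1}\theta}\le2$ for $\theta\in W$. So \eqref{eq:price} and \eqref{eq:move} hold on $K$.

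It remains to check that the points $c$ of the statement lie in $K$. For $\theta\in W$,
\[
\theta^\top(c-\bar b)=\theta^\top(b-\bar b)+(M^{-1}\theta)^\top M^{1/2}x\le Ls+2\sqrt L\,\norm x\le2Ls .\qedhere
\]
\end{proof}

Let $\omega$ be uniform on the unit sphere of $\R^m$. With $s$ and $M$ as above, define
\[
\Delta_r(b)=\E_\omega\,Q(b+rM^{-1/2}\omega)-Q(b)\ge0 .
\]
Near a kink of $Q$ this can be of first order in $r$. On average over $b$ it is of second order.

\begin{lem}\label{lem:curv}
Let $h\in W^{1,1}(\R^m)$ vanish outside the ball of radius $s$ around $\bar b$, and let $0<r\le s\sqrt L/2$. Then
\[
\int h(b)\Delta_r(b)\,db\le\frac{r^2}m\int\norm{\nabla h}.
\]
\end{lem}
\begin{proof}
Let $\Phi(x)=\int h(b)\big(Q(b+M^{-1/2}x)+\bar\lambda^\top M^{-1/2}x\big)\,db$. Since $\nabla Q(c)=-\lambda(c)$ almost everywhere,
\[
\nabla\Phi(x)=-M^{-1/2}\int h(c-M^{-1/2}x)(\lambda(c)-\bar\lambda)\,dc .
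\]
The map $\lambda(\cdot)$ is bounded and $\nabla h$ is integrable, so $\Phi$ is $C^2$. For $\norm x\le r$, \eqref{eq:price} gives
\[
\tr\nabla^2\Phi(x)=\int\nabla h(b)^\top M^{-1}\big(\lambda(b+M^{-1/2}x)-\bar\lambda\big)\,db\le2\int\norm{\nabla h}.
\]
Thus $\Phi(x)-\frac{\norm x^2}m\int\norm{\nabla h}$ is superharmonic on the ball of radius $r$. Its mean on the boundary is at most its value at the origin, which is the claim.
\end{proof}

\subsection{Trimming the solution}
Let $\nu$ be the output of Algorithm~\ref{alg} on $\mu$ and the vectors $\bar y_a\in\R^m$. In this subsection, $\E$, $\Prob$ and $[\,\cdot\,]_4$ refer to $\nu$. Define
\[
\ell(b)=Q_\nu(b)-\Psi_\nu(\lambda(b),b)\ge0 .
\]
Since $\Psi_\nu$ is affine in $\nu$ and $\E\,\nu=\mu$, the expected cost of trimming at demand $b$ is
\begin{equation}\label{eq:loss}
\E\,Q_\nu(b)-Q(b)=\E\,\ell(b).
\end{equation}
To bound $\ell(b)$, we let the surviving atoms reuse the points computed for other demands $c$. The resulting aggregate error and total regret are
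\[
e(c)=\sum_a(\nu_a-\mu_a)(y_a(c)-\bar y_a),\qquad
\mathcal R_b(c)=R_0(c,\lambda(b))+\sum_a\nu_aR_a(c,\lambda(b))\ge0 .
\]
By \eqref{eq:regret} and the subgradient inequality at $c$,
\begin{equation}\label{eq:meanR}
\E\,\mathcal R_b(c)=Q(c)-Q(b)+\lambda(b)^\top(c-b)\le L\norm{c-b}.
\end{equation}
Applying \eqref{eq:moment} to the scalars $R_a(c,\lambda(b))\in[0,LD]$, and then $\sqrt{xy}\le x/4+y$, we also get
\begin{equation}\label{eq:R4}
[\mathcal R_b(c)]_4\le\E\,\mathcal R_b(c)+\sqrt{13\beta LD\big(\E\,\mathcal R_b(c)+\beta LD\big)}\le2\,\E\,\mathcal R_b(c)+5\beta LD .
\end{equation}

If the errors are small on an ellipsoid around $b$, the points on that ellipsoid can compensate for them. Put
\[
Y_r=\E_\omega\norm{M^{1/2}e(b+rM^{-1/2}\omega)},\qquad Z_r=\E_\omega\,\mathcal R_b(b+rM^{-1/2}\omega).
\]

\begin{lem}\label{lem:repair}
We always have $\ell(b)\le\mathcal R_b(\bar b)+L\norm{b-\bar b}$. If $Y_r\le r/(3\sqrt m)$, then $\ell(b)\le2Z_r$.
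\end{lem}
\begin{proof}
Let $\lambda$ maximize $\Psi_\nu(\cdot,b)$ over $\Lambda$. For any $c$, the nonnegativity of $R_a(c,\lambda)$ and $R_0(c,\lambda)$ gives
\[
\psi_a(\lambda)-\psi_a(\lambda(b))\le R_a(c,\lambda(b))+(\lambda-\lambda(b))^\top y_a(c),\qquad(\lambda-\lambda(b))^\top y_0(c)\le R_0(c,\lambda(b)).
\]
The algorithm preserves $\sum_a\mu_a\bar y_a$, so $\sum_a\nu_ay_a(c)=y_0(c)+c+e(c)$. Summing with weights $\nu_a$ yields
\begin{equation}\label{eq:cut}
\ell(b)\le\mathcal R_b(c)+(\lambda-\lambda(b))^\top\big(c-b+e(c)\big).
\end{equation}
The first claim is the case $c=\bar b$, where $e(\bar b)=0$.

For the second, let $\theta=M^{-1/2}(\lambda-\lambda(b))$. If $\theta=0$ then $\ell(b)=0$. Otherwise take $c=b+rM^{-1/2}\omega$ in \eqref{eq:cut} and average over the hemisphere $\theta^\top\omega<0$, which has probability $1/2$. This gives
\[
\ell(b)\le2Z_r+\norm\theta\big(2Y_r-r\,\E_\omega|\omega_1|\big).
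\]
Since $\E_\omega|\omega_1|\ge\sqrt{2/(\pi m)}\ge2/(3\sqrt m)$, the last term is not positive.
\end{proof}

We apply this with the smallest radius that works in a geometric sequence. Set
\[
s_k=4^ks_0\quad(k\in\mathbb Z),\qquad s_0=8000\,\beta m^2D .
\]

\begin{lem}\label{lem:scale}
Let $k\ge0$, and let $h\in W^{1,1}(\R^m)$ be nonnegative and vanish outside the ball of radius $s_k$ around $\bar b$. Then
\[
\int h(b)\,\E\,\ell(b)\,db\le5Ls_0\int h+\frac{8Ls_0s_k}m\int\norm{\nabla h}.
\]
For $k=0$ the second term can be omitted.
\end{lem}
\begin{proof}
Take the matrix $M$ of Lemma~\ref{lem:metric} for $s=s_k$, and fix $b$ with $\norm{b-\bar b}\le s$. For $j=1,\dots,k$ define $r_j$ by
\[
r_j^2=4^{j-1}Ls_0s=4^j\cdot2000\,\beta m^2LDs,
\]
so that $r_j\le s\sqrt L/2$. For $c=b+r_jM^{-1/2}\omega$, apply \eqref{eq:moment} to $v_a=M^{1/2}(y_a(c)-\bar y_a)$ with $B^2=LD^2$. By \eqref{eq:move} and $\beta D\le s$, the right-hand side is at most $13\cdot17\,\beta mLDs$. Minkowski's inequality gives $[Y_{r_j}]_4^2\le221\,\beta mLDs$, and by Markov's inequality
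\[
\Prob\Big(Y_{r_j}>\frac{r_j}{3\sqrt m}\Big)\le\Big(\frac{1989\,\beta m^2LDs}{r_j^2}\Big)^2\le16^{-j}.
\]
Let $\tau$ be the first $j$ with $Y_{r_j}\le r_j/(3\sqrt m)$, and let $\tau=k+1$ if there is none. Then $\Prob(\tau=j)^{3/4}\le8^{1-j}$ for $j=1,\dots,k+1$.

The linear term in \eqref{eq:meanR} averages to zero over $\omega$. Hence \eqref{eq:R4} and Minkowski's inequality give $[Z_{r_j}]_4\le2\Delta_{r_j}(b)+5\beta LD$. Similarly $[\mathcal R_b(\bar b)]_4+Ls\le3Ls+5\beta LD\le4Ls$. By Lemma~\ref{lem:repair} and H\"older's inequality,
\[
\E\,\ell(b)\le\sum_{j=1}^k8^{1-j}\big(4\Delta_{r_j}(b)+10\beta LD\big)+4Ls\,8^{-k}\le5Ls_0+32\sum_{j=1}^k8^{-j}\Delta_{r_j}(b).
\]
Neither $M$ nor the $r_j$ depend on $b$. We integrate against $h$, use Lemma~\ref{lem:curv}, and note that $32\sum_j8^{-j}r_j^2\le8Ls_0s$.
\end{proof}

The matrix $M$ changes with the scale, but $\nu$ does not. We can therefore add up the scales.

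\begin{prop}\label{prop:trim}
For every density $\rho$ with shape constant $\kappa$,
\[
\int\rho(b)\big(\E\,Q_\nu(b)-Q_\mu(b)\big)\,db\le189\,\kappa Ls_0 .
\]
\end{prop}
\begin{proof}
Let $\chi_k$, $k\ge0$, be the following continuous piecewise linear functions of $\norm{b-\bar b}$. The function $\chi_0$ equals $1$ up to $s_{-1}$ and decreases to $0$ at $s_0$. For $k\ge1$, $\chi_k$ increases from $0$ at $s_{k-2}$ to $1$ at $s_{k-1}$ and returns to $0$ at $s_k$. They vanish elsewhere, and they sum to one. For $k\ge1$ we have $s_k\le16\norm{b-\bar b}$ on the support of $\chi_k$. Moreover $\sum_{k\ge1}s_k\norm{\nabla\chi_k}\le16/3+4/3\le7$ almost everywhere.

Let $g\ge\rho$ be as in \eqref{eq:kappa}. Using \eqref{eq:mass},
\[
\sum_{k\ge1}s_k\int\norm{\nabla(g\chi_k)}\le16m\kappa_g+7\int g\le23m\kappa_g .
\]
Since $\ell\ge0$, summing Lemma~\ref{lem:scale} over $h=g\chi_k$ gives
\[
\int\rho\,\E\,\ell\le\int g\,\E\,\ell\le(5+8\cdot23)\,\kappa_gLs_0 .
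\]
Take the infimum over $g$ and use \eqref{eq:loss}.
\end{proof}

\subsection{Final reconstruction}\label{sec:final}
The complete method is as follows. Starting from $\mu$, solve the deterministic convex problem \eqref{eq:Q} at $\bar b$. Run Algorithm~\ref{alg} on its solution $(\bar y_a)$. Then draw the commitments $u_i$ independently according to the output $\nu$.

\begin{thm}[Main result]\label{thm:main}
Suppose that $b$ has a density with shape constant $\kappa$. Let $\mu$ be an $\epsilon$-optimal solution of \eqref{eq:CoP}, and let $u$ be the random commitment built above, independently of $b$. Then, with $C_0=2\cdot10^6$,
\[
\E\,q_u(b)\le v^*+\epsilon+C_0\,\beta\,\kappa\,m^2LD .
\]
In particular, with $C=4C_0$,
\[
0\le p^*-v^*\le C\,\kappa\,m^2LD .
\]
\end{thm}
\begin{proof}
By Theorem~\ref{thm:carath}, $\nu$ has fewer than $2m$ fractional blocks. Lemma~\ref{lem:SF} and Proposition~\ref{prop:trim} give
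\[
\E\,q_u(b)\le\E\,Q_\mu(b)+189\cdot8000\,\beta\kappa m^2LD+\big(\sqrt{2m}+\sqrt{m+1}\big)LD .
\]
The first claim follows from Proposition~\ref{prop:dual} and $\kappa\ge1$. Some realization of $u$ does at least as well as the average, so taking $\beta=4$ and $\epsilon\to0$ gives the second.
\end{proof}

\begin{remark}
The distribution of $b$ is used only to compute $\mu$, a convex problem whose cost we do not analyze. The rest of the method sees only $\bar b$. With $\beta=2m+2$ and the single columns of Lemma~\ref{lem:direction}, Algorithm~\ref{alg} is a Carath\'eodory elimination like that of~\cite{DTA}, with a coin toss at each step. A step takes $O(m^3)$ operations and removes an atom with probability at least $1/2$. A solution with $N$ atoms is thus trimmed in $O(Nm^3)$ expected operations, at the price of one more factor of $m$ in the bound.
\end{remark}

\section{Extension to other demand models and to hard constraints}\label{sec:ext}

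\subsection{Discrete demands}
Let $\operatorname{gap}(b)$ denote $p^*-v^*$ for the demand $b$, and let $\mathcal W_1$ be the $1$-Wasserstein distance between laws.

\begin{cor}\label{cor:wass}
For integrable $b$ and $b'$ we have $|\operatorname{gap}(b)-\operatorname{gap}(b')|\le2L\,\mathcal W_1(b,b')$. Hence, if $b'$ has shape constant $\kappa$,
\[
\operatorname{gap}(b)\le C\kappa m^2LD+2L\,\mathcal W_1(b,b').
\]
\end{cor}
\begin{proof}
Fix $\lambda\in\Lambda$. The functions $q_u(c)+\lambda^\top c$ and $Q_\mu(c)+\lambda^\top c$ are $L$-Lipschitz for all $u$ and $\mu$, and the linear term cancels in the gap.
\end{proof}

For example, rounding the demand to a grid of mesh $D$ costs only $O(\sqrt m\,LD)$, whatever the number of resulting scenarios. As another example, let $b$ be a sum of i.i.d.\ random vectors with finite fourth moment and nonsingular covariance. Its Wasserstein distance to the Gaussian with the same mean and covariance is bounded uniformly in the number of terms~\cite{Bonis}. The gap is then bounded uniformly in both the number of blocks and the number of consumers.

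\subsection{Contingencies}
Suppose that a label in $\{1,\dots,S\}$ is revealed together with $b$, and that $f_i$, $A_i$ and $X_i(u)$ may depend on it. The label may describe an outage or a weather regime. The sets $U_i$ do not depend on it, $D$ is a bound valid for all labels, and the prices in \eqref{eq:D} are functions of the label and of $b$.

\begin{cor}\label{cor:labels}
Suppose that, given each label, $b$ has shape constant at most $\kappa$ about a forecast which may depend on the label. Then
\[
p^*-v^*\le\big(C\kappa m^2+\sqrt{2Sm}\big)LD .
\]
\end{cor}
\begin{proof}
Proposition~\ref{prop:dual} holds with the same proof. Run Algorithm~\ref{alg} with $\beta=4$ and $p=Sm$, stacking the vectors $\bar y_a$ of all labels. The proof of Proposition~\ref{prop:trim} uses only the support and mean of $\nu$, the preservation of $\sum_a\mu_a\bar y_a$, and \eqref{eq:moment}. It therefore applies to each label. Conclude by Lemma~\ref{lem:SF}, now with fewer than $2Sm$ fractional blocks.
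\end{proof}

\subsection{Hard constraints}\label{sec:hard}
Now remove $\phi$ and require $\sum_iA_ix_i\le b$ almost surely. Let $p^*_{\rm h}$ be the optimal value, and let $v^*_{\rm h}$ be the value of \eqref{eq:D} over all bounded nonnegative price maps. Let $\gamma>0$ bound $\sup_{X_i}f_i-\inf_{X_i}f_i$ for all $i$. We impose on the second stage two conditions that are standard in the deterministic theory~\cite{Ber,Vuj,DTA}.

\begin{assumption}\label{ass:hard}
(i) There is $\xi>0$ such that, for every commitment $u$ and every $c$ in the support of $b$, some $x_i\in X_i(u_i)$ satisfy $\sum_iA_ix_i\le c-n\xi\mathbf 1$. (ii) For all $i$, $u\in U_i$ and $x\in\conv X_i(u)$, some $\hat x\in X_i(u)$ satisfies $A_i\hat x\le A_ix$.
\end{assumption}

\begin{cor}
Under Assumption~\ref{ass:hard}, if $b$ has shape constant $\kappa$, then
\[
p^*_{\rm h}-v^*_{\rm h}\le\Big(m+1+\sqrt2\,C\kappa m^2\,\frac D\xi\Big)\gamma .
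\]
\end{cor}
\begin{proof}
Take $\Lambda=\{\lambda\ge0\mid\norm\lambda_1\le\gamma/\xi\}$, so that $L\le\sqrt2\gamma/\xi$ and $v^*\le v^*_{\rm h}$. Fix $u$, and fix $c$ in the support of $b$. By (i), $\Psi_u(\lambda,c)\le\Psi_u(0,c)+n\gamma-n\xi\norm\lambda_1$ for $\lambda\ge0$. So the maximum of $\Psi_u(\cdot,c)$ over $\R^m_+$ is attained in $\Lambda$. By the minimax theorem, $Q_u(c)$ is then the minimum of $\sum_aF_a(y_a)$ subject to $\sum_ay_a\le c$.

Apply Shapley-Folkman to a minimizer as in Lemma~\ref{lem:SF}, and replace the at most $m+1$ exceptional terms using (ii). This gives a feasible point of cost at most $Q_u(c)+(m+1)\gamma\le q_u(c)+(m+1)\gamma$. Hence $p^*_{\rm h}\le p^*+(m+1)\gamma$, and Theorem~\ref{thm:main} finishes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We now show that the hypotheses of Theorem~\ref{thm:main} are needed. The examples use $\phi=\norm\cdot_1$. They are equivalent to examples with the shortage penalty given by $\Lambda=[0,2]^m$, since translating $\Lambda$ only adds a linear term to $\phi$. In this section, $\gtrsim$ and $\asymp$ hide positive constants depending only on $m$.

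\begin{thm}\label{thm:lower}
Each of the following holds for a sequence of instances with $n\to\infty$ and with $L,D$ bounded in terms of $m$ alone.
\begin{enumerate}
\item[(a)] Let $m\ge6$. There are instances of \eqref{eq:P} with $2n$ blocks and nondegenerate Gaussian demand such that
\[
p^*-v^*\gtrsim n^{\frac12-\frac2{m-1}}\gtrsim\kappa^{\frac{m-5}{m+3}} .
\]
\item[(b)] Let $m\ge6$, and suppose that the last coordinate of $b$ is revealed only after the $x_i$ are chosen. There are instances with $2n$ blocks and isotropic Gaussian demand whose duality gap is $\gtrsim n^{\frac14-\frac1{m-1}}$.
\item[(c)] Let $m=1$. There are instances with $n$ blocks, Gaussian demand, and coefficients $A_i$ depending on one of $S=128n$ labels, whose duality gap is $\gtrsim\sqrt S$.
\end{enumerate}
\end{thm}

In (b), the dual uses prices $\lambda(b)$ as before, and each block optimizes over reactions to the first $m-1$ coordinates. Part (c) shows that the order $\sqrt S$ in Corollary~\ref{cor:labels} is optimal.

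\begin{proof}
We use two elementary facts. First, if $\Theta$ is a finite set with $|\Theta|\ge128n$, there are signs $H_{i\theta}$ such that for every $u\in\{\pm1\}^n$,
\begin{equation}\label{eq:signs}
\Big|\sum_{i=1}^nu_iH_{i\theta}\Big|\ge\frac{\sqrt n}2\quad\mbox{for at least one eighth of the }\theta\in\Theta .
\end{equation}
Indeed, for random signs and fixed $u$, each $\theta$ qualifies independently with probability at least $3/16$, by the Paley-Zygmund inequality. By Hoeffding's inequality \eqref{eq:signs} fails with probability at most $e^{-|\Theta|/128}<2^{-n}$, and we take a union bound over $u$.

Second, if $z\sim N(0,\sigma^2)$, the function $y\mapsto\E|y-z|-\E|z|$ is even, convex and nonnegative, with second derivative at least $2/(5\sigma)$ on $[-\sigma,\sigma]$. Hence
\begin{equation}\label{eq:gauss}
\E|y-z|-\E|z|\ge\frac{t^2}{5\sigma}\qquad\mbox{whenever }0\le t\le\min(|y|,\sigma).
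\end{equation}

For (c), let the label $\theta$ be uniform on a set of size $128n$. Take $U_i=\{\pm1\}$, $X_i(u)=\{u\}$, $f_i=0$, $A_i=H_{i\theta}$, and an independent $b\sim N(0,n)$. Uniform weights give $v^*\le\E|b|$. By \eqref{eq:signs} and \eqref{eq:gauss}, $p^*\ge\E|b|+\sqrt n/160$.

Parts (a) and (b) share a construction. Let $d=m-1$, let $k$ be a large integer, and set $\Theta=\{0,\frac1k,\dots,\frac{k-1}k\}^d$ and $n=\lfloor k^d/128\rfloor$. Fix $\alpha\in(0,1]$ and put $\sigma=\alpha n$. We describe each block by its cost and its output $A_ix_i\in\R^d\times\R$.
\begin{itemize}
\item Block $i\le n$ commits to $u_i\in\{\pm1\}$ and later chooses $\theta_i\in\Theta$. Its output is $(\alpha\theta_i,u_iH_{i\theta_i})$ and its cost is $\alpha\norm{\theta_i}^2/2$.
\item Block $i>n$ has a single commitment and chooses $z_i\in[-1,1]^d$. Its output is $(\alpha z_i,0)$ and its cost is $\alpha\max_{\theta\in\Theta}(\theta^\top z_i-\norm\theta^2/2)$.
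\end{itemize}
Write the total output as $(y',y'')$ and the demand as $(b',b'')$, where $b'\sim N(0,\sigma^2I_d)$ is independent of $b''$. The total cost is $J+|y''-b''|$, where $J$ is the cost of the blocks plus $\norm{y'-b'}_1$. Let $Q'(b')$ be the minimum of $J$ over the convexified second stage. It does not depend on $u$, and $J\ge Q'(b')$ always. Giving both signs weight $1/2$ and the same reaction makes $y''=0$. So in both (a) and (b) the dual value is at most
\begin{equation}\label{eq:dualbound}
\E\,Q'(b')+\E|b''| .
\end{equation}

Consider the disjoint cells $B_\theta=\{b'\mid\norm{b'/\sigma-2\theta}_\infty\le1/(2k)\}$, $\theta\in\Theta$. Each has probability $\gtrsim k^{-d}$. Let $b'\in B_\theta$. Then $\theta$ is a point of $\Theta$ nearest to $b'/\sigma-\theta$. Choosing all $\theta_i=\theta$ and all $z_i=b'/\sigma-\theta$ therefore shows that $Q'(b')\le\theta^\top b'-\sigma\norm\theta^2$. For an arbitrary reaction, the inequality $\norm{y'-b'}_1\ge\theta^\top(b'-y')$ gives
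\[
J\ge\theta^\top b'-\sigma\norm\theta^2+\frac\alpha2\sum_{i\le n}\norm{\theta_i-\theta}^2\ge Q'(b')+\frac{\alpha}{2k^2}\,\#\{i\le n\mid\theta_i\ne\theta\}.
\]
Each index with $\theta_i\ne\theta$ moves $y''$ away from $\sum_iu_iH_{i\theta}$ by at most $2$. By \eqref{eq:signs}, for every $u$ there is thus a set of values of $b'$, of probability $\gtrsim1$, on which every reaction satisfies
\begin{equation}\label{eq:dich}
J\ge Q'(b')+\frac{\alpha\sqrt n}{16k^2}\qquad\mbox{or}\qquad|y''|\ge\frac{\sqrt n}4 .
\end{equation}

For (a), take $\alpha=1$, and first let $b''=0$. By \eqref{eq:dualbound} and \eqref{eq:dich}, the gap is $\gtrsim\sqrt n/k^2\asymp n^{1/2-2/d}$. By Corollary~\ref{cor:wass}, this remains true if $b''$ is a centered Gaussian whose standard deviation is a small enough constant times $n^{1/2-2/d}$. The ratio of the standard deviations then bounds $\kappa$, so $n^{1/2+2/d}\gtrsim\kappa$. Since $(d-4)/(d+4)=(m-5)/(m+3)$, this proves (a).

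For (b), take $\alpha=n^{1/d-1/4}$ and $b''\sim N(0,\sigma^2)$, and note that $\sigma\ge\sqrt n$. Now $y''$ is independent of $b''$. By \eqref{eq:gauss}, \eqref{eq:dualbound} and \eqref{eq:dich}, the gap is
\[
\gtrsim\min\Big(\frac{\alpha\sqrt n}{k^2},\ \frac n\sigma\Big)\asymp n^{1/4-1/d}.\qedhere
\]
\end{proof}

\end{document}
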